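\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Bayes}{\varepsilon_{\mathrm{Bayes}}}
\newcommand{\gap}{\Delta_{\mathrm{ms}}}

\title{The BOLT Bound on the Bayes Error via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the universal upper bound on the Bayes error rate (BER) due to Tavasoli Naeini, Bereyhi, Noshad, Liang, and Hero. Comparing the scores of a model with one random threshold produces a classifier, and the union bound on its error probability is exactly their Bayes optimal learning threshold (BOLT) loss. The theorem then follows from the definition of the BER. We also reprove their estimate of the gap between the minimal BOLT risk and the BER, with the same constants, replacing two inductions by the evaluation of two explicit scores. Scores of the same kind determine the largest possible gap for every number of classes and every value of the BER.
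\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Bayes error rate (BER) measures how hard a classification task is. For a feature $X\in\cX$ with label $\Lambda\in\{1,\ldots,m\}$, it is
\begin{equation}
\Bayes=\min_f\,\Pr\{f(X)\ne\Lambda\},
\label{eq:ber}
\end{equation}
where $f$ ranges over all measurable classifiers \cite{devroye1996}. Since the law of $(X,\Lambda)$ is seldom available, one looks for bounds on \eqref{eq:ber} that can be estimated from samples.

Tavasoli Naeini et al.~\cite{icassp,bolt} found a bound of this kind that is affine in the outputs of an arbitrary model with values in $[-1,0]$. This is their main theorem \cite[Thm.~2]{bolt}, and it is the basis of their Bayes optimal learning threshold (BOLT) loss. Their derivation passes through $f$-divergences, Fenchel conjugation, and a chain of binary subproblems. Definition \eqref{eq:ber} suggests a more direct route: to bound the BER from above, exhibit a classifier. We show that a suitable randomized classifier can be read off from the model outputs.

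\subsection{Contributions}
The paper makes three contributions. None of the proofs invokes a result of \cite{bolt}.
\begin{enumerate}
\item We prove the universal bound \cite[Thms.~1 and~2]{bolt}, for all priors and any number of classes, by one union bound (Theorem~\ref{thm:main}). The proof needs no densities, no optimization over scores, and no formula for the BER beyond \eqref{eq:ber}. It also shows that clipping the loss at one makes the bound tight for every $m$ (Corollary~\ref{cor:clip}).
\item We prove the estimate of the max-sum gap \cite[Thm.~4]{bolt}, which has the longest proof in that paper, by substituting two scores into the loss (Theorem~\ref{thm:gap}). The computation reduces to a geometric sum.
\item We find all possible pairs of values of the BER and the gap (Theorem~\ref{thm:range}). In particular, the estimate of \cite{bolt} is optimal when $\Bayes\le1/2$, and it can be strictly improved on an intermediate range when $m\ge4$.
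\end{enumerate}
The sampling analysis of the plug-in estimator in \cite[Thm.~5]{bolt} is a separate matter, and we do not revisit it.

\subsection{Organization}
Section~\ref{sec:related} describes the earlier proofs and the origin of our tools. Section~\ref{sec:bound} proves the universal bound, and Section~\ref{sec:gap} studies its distance from the BER. Section~\ref{sec:example} works out a five-class example, and Section~\ref{sec:conclusion} closes the paper. Two supplementary proofs appear in the appendices.

\subsection{Notation}
We write $[m]$ for $\{1,\ldots,m\}$, $\pos{u}$ for $\max\{u,0\}$, and $\ind{\cdot}$ for an indicator. Empty sums are zero, and $m\ge2$ throughout.

\section{Related Work}
\label{sec:related}

\subsection{Proving the BOLT Bound}
The proof in \cite{bolt} expresses the binary BER through an $f$-divergence with a shifted hinge generator, computes the conjugate of that generator, and applies the variational inequality for $f$-divergences \cite{nguyen2010}. For $m$ classes, it expands the BER in the telescoping sum of Noshad et al.~\cite{noshad2019}, compares each increment with a renormalized binary task, and regroups the resulting double sum.

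A second proof is implicit in \cite[Apps.~D and~F]{bolt}, and it is the shortest earlier one that we know. It avoids divergences: the risk is regrouped by score coordinate, minimized pointwise, and compared term by term with the telescoping sum. We recall it in Appendix~\ref{app:minimizer}, since it also yields a formula for the minimal risk. Our proof of the bound uses none of these steps. The later paper \cite{boltgan} treats two classes and quotes the bound from \cite{icassp}. The gap estimate is proved in \cite[App.~G]{bolt} by two inductions of three cases each, one of which carries an auxiliary inequality.

The closest precursor of our argument is an observation in \cite[Sec.~IV-B]{bolt}. When every score equals $-1$ or $0$, the BOLT loss dominates the $0$-$1$ loss of the rule that selects the last class with score $-1$. The observation is made there after the universal bound has been proved, and only for such scores. A random threshold extends it to all scores, and this extension is the whole proof.

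\subsection{Randomized Decisions and Multiclass Reductions}
Our tools are classical. Reading a bounded function as a decision probability is the notion of a randomized test \cite{lehmann1959}. Rounding all coordinates of a fractional vector against one uniform variable is a standard form of dependent randomized rounding; see Bertsimas et al.~\cite{bertsimas1999}. The rounded classifier is a decision list, a special case of the hierarchical decompositions discussed by El-Yaniv and Etzion-Rosenberg~\cite{elyaniv2010}. Charging a multiclass mistake to a mistaken binary decision is the usual principle of error reductions \cite{beygelzimer2015}.

The geometric scores of Section~\ref{sec:gap} give several labels the same loss, like the equalizer rules of minimax theory \cite{ferguson1967}. Beygelzimer et al.~\cite[Thm.~1]{beygelzimer2009} showed that tree reductions are inconsistent by perturbing the label distribution $(1/4,1/4,1/2)$, which is also our smallest example with a positive gap. Finally, Theorem~\ref{thm:range} is modeled on the description by Feder and Merhav~\cite{feder1994} of the joint range of conditional entropy and error probability. That range is likewise a convex hull with corners at the error rates $1-1/q$.

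\section{Universal Bound via Random Thresholding}
\label{sec:bound}

\subsection{Preliminaries}
Let $\cX$ be any measurable space. For $\lambda\in[m]$, let $\pi_\lambda=\Pr\{\Lambda=\lambda\}>0$, and let $P_\lambda$ be the law of $X$ given $\Lambda=\lambda$.

\begin{definition}[Score]
A score is a measurable map $h=(h_1,\ldots,h_m):\cX\to[-1,0]^m$ with $h_1\equiv-1$.
\end{definition}

Let $T$ be uniform on $(-1,0)$ and independent of $(X,\Lambda)$. For every $u\in[-1,0]$,
\begin{equation}
\Pr\{u\ge T\}=1+u,
\qquad
\Pr\{u<T\}=-u.
\label{eq:threshold}
\end{equation}

\subsection{The Binary Case}
Two classes already display the idea. Predict class $2$ if $h_2(X)<T$, and class $1$ otherwise. By \eqref{eq:threshold}, this rule errs with probability
\begin{equation}
\pi_2\,\EE_{X\sim P_2}[1+h_2(X)]+\pi_1\,\EE_{X\sim P_1}[-h_2(X)].
\end{equation}
This is exactly the upper bound of \cite[Thm.~1]{bolt}. The general proof below does not rely on this special case.

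\subsection{Extension to Any Number of Classes}

\begin{theorem}[Universal BER bound {\cite[Thm.~2]{bolt}}]
\label{thm:main}
Every score $h$ satisfies
\begin{equation}
\Bayes\le1-\sum_{\lambda=1}^m\pi_\lambda\,
\EE_{X\sim P_\lambda}\!\left[\sum_{i=\lambda+1}^m h_i(X)-h_\lambda(X)\right].
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
For $t\in(-1,0)$, consider the classifier
\begin{equation}
f_t(x)=\max\{i\in[m]:h_i(x)<t\},
\label{eq:classifier}
\end{equation}
which is well defined since $h_1\equiv-1$. Fix $x$ and $\lambda$. If $f_T(x)\ne\lambda$, then $h_\lambda(x)\ge T$ or $h_i(x)<T$ for some $i>\lambda$. By the union bound and \eqref{eq:threshold},
\begin{equation}
\Pr\{f_T(x)\ne\lambda\}\le1+h_\lambda(x)-\sum_{i=\lambda+1}^m h_i(x).
\label{eq:union}
\end{equation}
Now average over $(x,\lambda)$ under the law of $(X,\Lambda)$. The right side becomes the right side of \eqref{eq:main}. The left side becomes $\int_{-1}^0\Pr\{f_t(X)\ne\Lambda\}\,\dif t$, which is at least $\Bayes$ by \eqref{eq:ber}.
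\end{proof}

\section{Tightness of the Bound}
\label{sec:gap}
We now ask how close \eqref{eq:main} can come to the BER. Let $J:\cX\to[m]$ attain the minimum in \eqref{eq:ber}; the maximum-a-posteriori rule does so. Applying \eqref{eq:ber} to constant classifiers gives
\begin{equation}
\pi_\lambda\le1-\Bayes\qquad\text{for all }\lambda\in[m],
\label{eq:prior}
\end{equation}
and summing over $\lambda$ gives $\Bayes\le1-1/m$.

\subsection{The Loss and Its Clipped Version}

\begin{definition}[BOLT loss, risk, and gap \cite{bolt}]
For $y\in[-1,0]^m$ and $\lambda\in[m]$, let
\begin{equation}
\ell(y,\lambda)=1+y_\lambda-\sum_{i=\lambda+1}^m y_i.
\end{equation}
The risk of a score is $\cL(h)=\EE[\ell(h(X),\Lambda)]$, its infimum over all scores is $\cL^\star$, and the max-sum gap is $\gap=\cL^\star-\Bayes$.
\end{definition}

The right side of \eqref{eq:union} is $\ell(h(x),\lambda)$, and Theorem~\ref{thm:main} says that $\gap\ge0$. A union bound can exceed one, whereas the probability it bounds cannot. This excess is the sole cause of the gap.

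\begin{corollary}[Clipping closes the gap]
\label{cor:clip}
For every $m$,
\begin{equation}
\Bayes=\min_h\,\EE\bigl[\min\{1,\ell(h(X),\Lambda)\}\bigr],
\end{equation}
where $h$ ranges over all scores. In particular, $\gap=0$ for $m=2$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:union} is at most one, so we may clip the right side before averaging. Hence every clipped risk is at least $\Bayes$. The score with $h_i(x)=-\ind{J(x)=i}$ for $i\ge2$ has zero loss at $\lambda=J(x)$, so its clipped risk is at most $\Pr\{J(X)\ne\Lambda\}=\Bayes$. For $m=2$, the two losses $-h_2$ and $1+h_2$ never exceed one, so clipping has no effect.
\end{proof}

\subsection{Bounding the Max-Sum Gap}
We first record the known formula for $\cL^\star$. It is not needed for our upper bounds, and we use it only to show that they are attained. Let $p_\lambda$ be the density of $P_\lambda$ with respect to a common $\sigma$-finite measure $\mu$. One may always take $\mu=\sum_\lambda P_\lambda$; in \cite{bolt}, $\mu$ is Lebesgue measure. Define the functions
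\begin{equation}
a_i=\pi_ip_i,
\qquad
S_i=a_1+\cdots+a_i,
\qquad
r_i=\max\{a_1,\ldots,a_i\}.
\end{equation}

\begin{theorem}[Minimal risk {\cite[Thm.~3]{bolt}}]
\label{thm:minimizer}
The score with $h_i^\star=-\ind{a_i>S_{i-1}}$ for $i\ge2$ minimizes $\cL$, and
\begin{align}
\cL^\star&=1-\int\Bigl(a_1+\sum_{i=2}^m\pos{a_i-S_{i-1}}\Bigr)\dif\mu,
\label{eq:minrisk}\\
\gap&=\sum_{i=2}^m\int\min\bigl\{\pos{a_i-r_{i-1}},\,S_{i-1}-r_{i-1}\bigr\}\,\dif\mu.
\label{eq:gapformula}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimizer}.
\end{proof}

The inductions of \cite{bolt} estimate the nonlinear integrands in \eqref{eq:gapformula}. We can bypass them because $\cL^\star$ is an infimum, so any score bounds it from above. The useful scores turn out to have fractional entries.

\begin{lemma}[Geometric scores]
\label{lem:geometric}
For $k\in[m]$, let $g^{(k)}=(-1,-\tfrac12,\ldots,-2^{1-k},0,\ldots,0)\in[-1,0]^m$. Then
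\begin{equation}
\ell(g^{(k)},\lambda)=1-2^{1-k}\,\ind{\lambda\le k}.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\le k$, the loss is $1-2^{1-\lambda}+\sum_{i=\lambda+1}^k2^{1-i}=1-2^{1-k}$. For $\lambda>k$, all entries appearing in the loss are zero.
\end{proof}

\begin{theorem}[Gap estimate {\cite[Thm.~4]{bolt}}]
\label{thm:gap}
We have $0\le\gap\le\Delta^\star\le\Bayes$, where
\begin{equation}
\Delta^\star=\min\left\{(1-2^{2-m})\Bayes,\ \frac{m(1-\Bayes)-1}{2}\right\}.
\label{eq:deltastar}
\end{equation}
The minimum is the first term for $\Bayes\le\Bayes^\star$ and the second for $\Bayes\ge\Bayes^\star$, where
\begin{equation}
\Bayes^\star=\frac{m-1}{m+2(1-2^{2-m})}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{First term.} At a point $x$ with $J(x)=j$, set
\begin{equation}
h_i(x)=
\begin{cases}
-2^{1-i},&i<j,\\
-1,&i=j,\\
0,&i>j,
\end{cases}
\qquad\text{so that}\qquad
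\ell(h(x),\lambda)=
\begin{cases}
2-2^{2-j},&\lambda<j,\\
0,&\lambda=j,\\
1,&\lambda>j.
\end{cases}
\end{equation}
The value for $\lambda<j$ is that of Lemma~\ref{lem:geometric} with $k=j-1$, plus one for the entry $h_j(x)=-1$. Thus $h$ is a score with $\ell(h(x),\lambda)\le(2-2^{2-m})\ind{J(x)\ne\lambda}$. Taking expectations gives $\cL^\star\le(2-2^{2-m})\Bayes$, that is, $\gap\le(1-2^{2-m})\Bayes$.

\emph{Second term.} Take the constant score $h\equiv g^{(k)}$. Lemma~\ref{lem:geometric} and \eqref{eq:prior} give
\begin{equation}
\cL^\star
\le1-2^{1-k}\Bigl(1-\sum_{\lambda>k}\pi_\lambda\Bigr)
\le1-2^{1-k}\bigl(1-(m-k)(1-\Bayes)\bigr).
\label{eq:lines}
\end{equation}
Setting $k=2$ and subtracting $\Bayes$ gives $\gap\le(m(1-\Bayes)-1)/2$.

Finally, $\gap\ge0$ is Theorem~\ref{thm:main}, and the first term of \eqref{eq:deltastar} is at most $\Bayes$. The first term minus the second is increasing in $\Bayes$ and vanishes at $\Bayes^\star$.
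\end{proof}

\begin{remark}[The induced classifier]
For $h=h^\star$, the classifier \eqref{eq:classifier} does not depend on $t$. By \eqref{eq:union}, its error is at most $\cL^\star\le\Bayes+\Delta^\star\le2\Bayes$. This recovers the guarantee of \cite[Sec.~IV-B]{bolt}.
\end{remark}

\subsection{Exact Range of the Gap}
Only the case $k=2$ of \eqref{eq:lines} was needed above. Using the other values of $k$ gives the best possible estimate. Let $\Phi_m:[0,1-1/m]\to\mathbb{R}$ be the piecewise linear interpolant of the values
\begin{equation}
\Phi_m(0)=0,
\qquad
\Phi_m\!\left(1-\frac1q\right)=\frac{1-2^{q-m}}{q},
\quad q=2,\ldots,m.
\label{eq:phi}
\end{equation}

\begin{theorem}[Joint range of the BER and the gap]
\label{thm:range}
The set of pairs $(\Bayes,\gap)$ attained by $m$-class tasks is
\begin{equation}
\bigl\{(\varepsilon,\delta):0\le\varepsilon\le1-1/m,\ \ 0\le\delta\le\Phi_m(\varepsilon)\bigr\}.
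\label{eq:region}
\end{equation}
Each such pair is attained by a task on $\mathbb{R}$ with Lebesgue densities.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\begin{remark}[Comparison with $\Delta^\star$]
\label{rem:compare}
Let $m\ge3$. The slopes of $\Phi_m$ are $1-2^{2-m}$, followed by $-1-(q-1)2^{q-m}$ for $q=2,\ldots,m-1$, and they strictly decrease. The two terms of \eqref{eq:deltastar} extend the first and last pieces of $\Phi_m$. Hence $\Phi_m(\Bayes)<\Delta^\star$ exactly when $1/2<\Bayes<1-1/(m-1)$, and $\Delta^\star$ is optimal elsewhere. The largest gap of all is $1/2-2^{1-m}$, attained at $\Bayes=1/2$.
\end{remark}

\section{Numerical Example}
\label{sec:example}
Table~\ref{tab:example} lists the extremal tasks of Appendix~\ref{app:range} for $m=5$. In each of them, the feature is independent of the label. The second row lies in the interval identified in Remark~\ref{rem:compare}. The difference is larger for ten classes: at $\Bayes=3/4$, we have $\Delta^\star=765/1024\approx0.747$, whereas the true worst case is $\Phi_{10}(3/4)=63/256\approx0.246$.

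\begin{table}[ht]
\centering
\caption{Five-class tasks with the largest gap for their BER.}
\label{tab:example}
\begin{tabular}{clcccc}
\toprule
$q$ & Priors & $\Bayes$ & $\cL^\star$ & $\gap$ & $\Delta^\star$\\
\midrule
2 & $(1,1,2,4,8)/16$ & $1/2$ & $15/16$ & $7/16$ & $7/16$\\
3 & $(1,1,2,4,4)/12$ & $2/3$ & $11/12$ & $1/4$ & $1/3$\\
4 & $(1,1,2,2,2)/8$ & $3/4$ & $7/8$ & $1/8$ & $1/8$\\
5 & $(1,1,1,1,1)/5$ & $4/5$ & $4/5$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}
The BOLT loss is the union bound on the error of a randomly thresholded decision list, and this is why its expectation dominates the BER. Evaluating the loss at geometric scores recovers the known gap estimate and gives its optimal form. Clipping the loss removes the gap, although the clipped loss is no longer affine in the scores when $m\ge3$. Whether it is a better training objective is an empirical question that we leave open.

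\appendices

\section{Proof of Theorem~\ref{thm:minimizer}}
\label{app:minimizer}
\noindent
This is the argument of \cite[Apps.~D and~F]{bolt}, included to keep the paper self-contained. Collecting the coefficient of each $h_i$ in $\cL(h)=\sum_\lambda\int a_\lambda\,\ell(h,\lambda)\,\dif\mu$ gives
\begin{equation}
\cL(h)=1-\int a_1\,\dif\mu+\sum_{i=2}^m\int h_i\,(a_i-S_{i-1})\,\dif\mu.
\end{equation}
Since $h_i\in[-1,0]$, the $i$th integrand in the sum is at least $-\pos{a_i-S_{i-1}}$, with equality for $h_i=h_i^\star$. This proves the optimality of $h^\star$ and \eqref{eq:minrisk}.

A classifier $f$ is correct with probability $\int a_{f(x)}(x)\,\dif\mu(x)$, which is maximized by choosing a largest $a_i(x)$ at each $x$. Since $r_i-r_{i-1}=\pos{a_i-r_{i-1}}$, we obtain
\begin{equation}
\Bayes=1-\int r_m\,\dif\mu
=1-\int\Bigl(a_1+\sum_{i=2}^m\pos{a_i-r_{i-1}}\Bigr)\dif\mu.
\label{eq:berintegral}
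\end{equation}
Subtract \eqref{eq:berintegral} from \eqref{eq:minrisk}. For $v\ge0$, we have $\pos{u}-\pos{u-v}=\min\{\pos{u},v\}$. Taking $u=a_i-r_{i-1}$ and $v=S_{i-1}-r_{i-1}$ yields \eqref{eq:gapformula}.
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:range}}
\label{app:range}
\noindent
\emph{Every task lies in the region.}
We already know that $0\le\Bayes\le1-1/m$ and $\gap\ge0$. On $[0,1/2]$, we have $\Phi_m(\varepsilon)=(1-2^{2-m})\varepsilon$, so Theorem~\ref{thm:gap} gives $\gap\le\Phi_m(\Bayes)$ there. Otherwise, $A=1-\Bayes$ lies in $[1/(q+1),1/q]$ for some $q\in\{2,\ldots,m-1\}$. Then \eqref{eq:lines} with $k=m-q+1$ gives
\begin{equation}
\gap\le A-2^{q-m}\bigl(1-(q-1)A\bigr).
\end{equation}
The right side is affine in $A$. It equals $(1-2^{q-m})/q$ at $A=1/q$ and $(1-2^{q+1-m})/(q+1)$ at $A=1/(q+1)$. By \eqref{eq:phi}, it is therefore $\Phi_m(\Bayes)$.

\emph{The corners are attained.}
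Classes that are uniform on disjoint bounded intervals have $\Bayes=0$, and hence $\gap=0$ by Theorem~\ref{thm:gap}. For $q\in\{2,\ldots,m\}$, let every $P_\lambda$ be uniform on $[0,1]$, and set
\begin{equation}
\pi_1=c=\frac{2^{q-m}}{q},
\qquad
\pi_i=c\,2^{\min\{i-2,\,m-q\}},
\quad i=2,\ldots,m.
\end{equation}
The first $m-q+1$ priors sum to $c\,2^{m-q}=1/q$, and each of the remaining $q-1$ equals $1/q$. So the priors sum to one, their maximum is $1/q$, and \eqref{eq:berintegral} gives $\Bayes=1-1/q$.

Moreover, $\pi_i\le\pi_1+\cdots+\pi_{i-1}$ for every $i\ge2$: equality holds for $i\le m-q+2$, and $\pi_i=\pi_{i-1}$ for larger $i$. All positive parts in \eqref{eq:minrisk} therefore vanish, and $\cL^\star=1-c$. It follows that $\gap=1/q-c=\Phi_m(1-1/q)$.

\emph{Mixtures fill the region.}
Take two tasks on $\mathbb{R}$ with Lebesgue densities and bounded supports. Translate one so that the supports are disjoint, and mix the two joint laws with weights $w$ and $1-w$. The mixture is a task of the same type. Its vector $(a_1,\ldots,a_m)$ is $w$ times that of the first task on the first support, and $1-w$ times that of the second task on the second support. The integrands in \eqref{eq:minrisk} and \eqref{eq:berintegral} are positively homogeneous of degree one in this vector. Hence the pair $(\Bayes,\gap)$ of the mixture is the corresponding convex combination of the two original pairs.

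The pairs attained by such tasks thus form a convex set containing all the corners in \eqref{eq:phi}. This set contains the graph of $\Phi_m$ and the segment joining $(0,0)$ to $(1-1/m,0)$. It therefore contains every vertical segment between the two, and these segments cover \eqref{eq:region}.
\hfill\qedsymbol

\begin{thebibliography}{99}

\bibitem{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. New York: Springer, 1996.

\bibitem{icassp}
M.~Tavasoli Naeini, A.~Bereyhi, M.~Noshad, B.~Liang, and A.~O. Hero, ``Universal training of neural networks to achieve Bayes optimal classification accuracy,'' in \emph{Proc. IEEE ICASSP}, 2025.

\bibitem{bolt}
M.~Tavasoli Naeini, A.~Bereyhi, M.~Noshad, B.~Liang, and A.~O. Hero, ``BOLT: Universal classifier training via a Bayes-error upper bound,'' arXiv:2501.07754. Numbering refers to the expanded version with this title.

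\bibitem{nguyen2010}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5847--5861, 2010.

\bibitem{noshad2019}
M.~Noshad, L.~Xu, and A.~O. Hero, ``Learning to benchmark: Determining best achievable misclassification error from training data,'' arXiv:1909.07192, 2019.

\bibitem{boltgan}
M.~Tavasoli Naeini, A.~Bereyhi, M.~Noshad, B.~Liang, and A.~O. Hero, ``Revisiting GAN with Bayes-optimal discrimination,'' arXiv:2510.25609.

\bibitem{lehmann1959}
E.~L. Lehmann, \emph{Testing Statistical Hypotheses}. New York: Wiley, 1959.

\bibitem{bertsimas1999}
D.~Bertsimas, C.~Teo, and R.~Vohra, ``On dependent randomized rounding algorithms,'' \emph{Oper. Res. Lett.}, vol.~24, pp.~105--114, 1999.

\bibitem{elyaniv2010}
R.~El-Yaniv and N.~Etzion-Rosenberg, ``Hierarchical multiclass decompositions with application to authorship determination,'' arXiv:1010.2102, 2010.

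\bibitem{beygelzimer2015}
A.~Beygelzimer, H.~Daum\'e III, J.~Langford, and P.~Mineiro, ``Learning reductions that really work,'' arXiv:1502.02704, 2015.

\bibitem{ferguson1967}
T.~S. Ferguson, \emph{Mathematical Statistics: A Decision Theoretic Approach}. New York: Academic Press, 1967.

\bibitem{beygelzimer2009}
A.~Beygelzimer, J.~Langford, and P.~Ravikumar, ``Error-correcting tournaments,'' in \emph{Proc. Int. Conf. Algorithmic Learning Theory}, 2009, pp.~247--262; arXiv:0902.3176.

\bibitem{feder1994}
M.~Feder and N.~Merhav, ``Relations between entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp.~259--266, 1994.

\end{thebibliography}

\end{document}
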